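# Dynamics in Two-Sided Attention Markets: A Short Proof of Local Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Cheung and Xie showed that the joint updates of users and creators in an attention market are mirror descent on a potential function. Since this function need not be convex, they also developed a local $O(1/T)$ convergence theorem for mirror descent. We give short, self-contained proofs of both results. The equivalence follows from one formula covering both user models. The local rate follows from one induction, with no separate argument to keep the iterates near the minimiser. It needs no second derivatives, curvature bound or Lipschitz constant, and it holds for every learning rate allowed in the convex case. We also show by example that the neighbourhood in the original statement cannot be arbitrary. As in the original proof, we use a Kullback–Leibler ball, but we allow any such ball on which the hypotheses hold.

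## 1 Introduction

We study the *two-sided attention market* of Zhu, Cheung and Xie [11]. A platform decides how visible each item is, users favour items that are visible and popular, and creators adjust quality to the attention they expect. Two questions underlie the analysis of this loop: why is it an optimization algorithm, and why does that algorithm settle at a local minimiser of a non-convex objective?

Theorem 16 of [11] answers the first question: the market runs mirror descent. Theorem 14, their main technical result, answers the second with the bound

$$f(\mathbf x^T)-f(\mathbf x^\star)\le \frac{\mathrm{KL}(\mathbf x^\star,\mathbf x^0)}{\eta T}.\tag{1}$$

Most of its proof goes into showing that the iterates cannot escape from the vicinity of $\mathbf x^\star$. That step combines a curvature bound $\gamma$, a Lipschitz constant $\kappa$ and the Hessian of an auxiliary log-sum-exp function. It adds the restriction $\eta\le 2\gamma/\kappa^2$ to the usual $\eta\le 1/L$.

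Our first result is that (1) does not need this step (Theorem 1). If $\delta=f(\mathbf x^T)-f(\mathbf x^\star)$ is not positive, there is nothing to prove. If it is positive, every earlier gap is at least $\delta$, because the objective never increases. Each step then lowers the divergence from $\mathbf x^\star$ by at least $\eta\delta$. This one fact keeps the iterates in the neighbourhood and gives (1).

The second result is a single derivation of the equivalence to mirror descent for both user models (Theorem 4). Here the original proof is already elementary, and we merge its four calculations into one. Finally, we obtain the local convergence of the market [11, Theorem 21] without its restrictions on $\gamma$ and $\kappa$ (Theorem 5).

One point in the statement needs care. Theorems 14 and 21 of [11] are worded for any start in any neighbourhood satisfying certain inequalities. Read literally, both are false (Propositions 3 and 6). The proof in [11, Appendix C.2] passes to a small KL ball and treats starts sufficiently close to the minimiser. Our proof covers *every* KL ball about the minimiser that lies in the neighbourhood, so it includes all that the original argument establishes.

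**Related Work.** The one-step inequality we use is the standard consequence of the three-point identity of Chen and Teboulle [4]. Birnbaum, Devanur and Xiao [3] used it to prove (1) for convex functions and to analyse proportional response in Fisher markets; see also [2, 6]. Our proof is a local version of theirs. Requiring convexity only towards one point is the star-convexity of Nesterov and Polyak [7]. The idea that iterates approach a reference point while their values stay well above its value is classical for subgradient methods [8]. Our contribution is to notice that this idea, together with monotone descent, makes the no-escape lemma of [11] unnecessary.

Among local analyses, Zhou et al. [9] prove convergence of stochastic mirror descent under local coherence. Azizian et al. [1] treat variational inequalities. At interior solutions they obtain a geometric rate, which is faster than (1), but they require curvature, a Lipschitz bound and a learning rate of order $\gamma/\kappa^2$. Hayashi [5] derives last-iterate bounds from generalised star-convexity and an inequality checked along the trajectory. The mirror descent view of one-sided attention markets is due to [10]. The model and potential functions below are from [11].

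## 2 Model: Users, Creators and Platform

Let $\Delta$ be the probability simplex in $\mathbb R^n$ and $\Delta^\circ$ its relative interior. Products, quotients and functions of vectors are taken entrywise. We write $\mathbf a\propto\mathbf b$ if $\mathbf a$ is a positive multiple of $\mathbf b$.

In epoch $t$, the $n$ items have popularities $\boldsymbol\phi^t\in\Delta^\circ$, visibilities $\mathbf v^t\in\Delta^\circ$ and qualities $\mathbf q^t\in(0,1]^n$. The strength of social influence is $r\in[0,1)$. The three parties update in turn.

- **Visibility update.** The platform sets $\mathbf v^{t+1}\propto\boldsymbol\mu\,(\mathbf q^t)^\alpha(\boldsymbol\phi^t)^\beta$ for fixed $\boldsymbol\mu>0$ and $\alpha,\beta\in\mathbb R$. The *constant policy* is $\alpha=\beta=0$, $\boldsymbol\mu=\mathbf v$. The resulting trial probabilities $\mathbf s^t\in\Delta^\circ$ are
$$\mathbf s^t\propto\mathbf v^{t+1}(\boldsymbol\phi^t)^r.\tag{2}$$

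- **Quality update.** Creator $j$ has a strictly convex, continuously differentiable cost $c_j$ on $[0,1]$, with $c_j(0)=c_j'(0)=0$ and $c_j'(1)\ge1$. Maximising $qs_j^t-c_j(q)$ gives $q_j^{t+1}=\zeta_j(s_j^t)$, where $\zeta_j=(c_j')^{-1}$ is continuous and increasing.

- **Popularity update.** Users follow either *equilibrium response* (ER) or *proportional response* (PR):
$$\text{ER: }\ \boldsymbol\phi^{t+1}\propto(\mathbf q^{t+1}\mathbf v^{t+1})^{\frac1{1-r}},\qquad \text{PR: }\ \boldsymbol\phi^{t+1}\propto\mathbf q^{t+1}\mathbf v^{t+1}(\boldsymbol\phi^t)^r.\tag{3}$$

## 3 Results

Section 3.1 concerns mirror descent on a general function. Sections 3.2 and 3.3 treat the market under the constant policy, and Section 3.4 treats the other policies. All proofs are in the appendices, and none uses a result of [11].

### 3.1 Mirror Descent and Local Convergence

Let $f$ be differentiable on $\Delta^\circ$, and let $\mathrm{KL}(\mathbf x,\mathbf y)=\sum_jx_j\log(x_j/y_j)$. Mirror descent with learning rate $\eta>0$ is the iteration $\mathbf x^{t+1}=M(\mathbf x^t)$, where $M(\mathbf x)\in\Delta^\circ$ is given by

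$$M(\mathbf x)\propto\mathbf x\exp(-\eta\nabla f(\mathbf x)).\tag{4}$$

The function $f$ is *$L$-Bregman-smooth* if, for all $\mathbf x,\mathbf y\in\Delta^\circ$,

$$f(\mathbf x)\le f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle+L\cdot\mathrm{KL}(\mathbf x,\mathbf y).\tag{5}$$

Fix $\mathbf x^\star\in\Delta^\circ$. For $0<R\le\infty$, the *KL ball* about $\mathbf x^\star$ is

$$B_R=\{\mathbf y\in\Delta^\circ:\mathrm{KL}(\mathbf x^\star,\mathbf y)<R\}.$$

It is convex and open in $\Delta^\circ$. By Pinsker's inequality $\|\mathbf x-\mathbf y\|_1^2\le2\,\mathrm{KL}(\mathbf x,\mathbf y)$, every neighbourhood of $\mathbf x^\star$ contains such a ball. The only local hypothesis needed for the rate is star-convexity:

$$f(\mathbf y)-f(\mathbf x^\star)\le\langle\nabla f(\mathbf y),\mathbf y-\mathbf x^\star\rangle.\tag{6}$$

**Theorem 1.** *Let $f$ be $L$-Bregman-smooth and $0<\eta\le1/L$. Suppose that (6) holds for all $\mathbf y\in B_R$ and that $\mathbf x^0\in B_R$.*

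*(a) The bound (1) holds for every $T\ge1$.*

*(b) Suppose also that $\nabla f$ is continuous and that $\mathbf x^\star$ is the unique minimiser of $f$ on $B_R$. Then all iterates lie in $B_R$, the divergence $\mathrm{KL}(\mathbf x^\star,\mathbf x^t)$ is non-increasing, and $\mathbf x^t\to\mathbf x^\star$.*

**Comparison with the original hypotheses.** In [11], a strict local minimiser is *regular* if the Hessian of $f$ along the simplex is positive definite there. For $\gamma,\kappa>0$, a neighbourhood $\Omega$ is *$(\gamma,\kappa)$-smooth* if $\nabla f$ is $\kappa$-Lipschitz on $\Omega$ and every $\mathbf y\in\Omega$ satisfies (6) together with

$$\langle\nabla f(\mathbf y),\mathbf y-\mathbf x^\star\rangle\ge\gamma\|\mathbf y-\mathbf x^\star\|_2^2,\qquad\|\nabla f(\mathbf y)-\nabla f(\mathbf x^\star)\|_2\ge\gamma\|\mathbf y-\mathbf x^\star\|_2.\tag{7}$$

Theorem 14 of [11] asserts (1) for $\mathbf x^0\in\Omega$ and $\eta\le\min\{2\gamma/\kappa^2,1/L\}$. It assumes that $f$ is twice differentiable and $L$-Bregman-smooth, that $f$ has finitely many local minimisers, and that $\mathbf x^\star$ is an interior regular one.

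Since (6) is among these assumptions, Theorem 1(a) applies directly to every $B_R\subseteq\Omega$. Its proof uses (6) only at the iterates, so it also gives (1) for any trajectory that stays in $\Omega$, whatever the shape of $\Omega$. The next lemma shows that part (b) applies too.

**Lemma 2.** *Inequality (6) holds on $B_R$, and $\mathbf x^\star$ is the unique minimiser of $f$ on $B_R$, in each of the following cases:*

*(i) $B_R$ lies in a $(\gamma,\kappa)$-smooth neighbourhood of $\mathbf x^\star$;*

*(ii) $\mathbf x^\star$ is a regular local minimiser and $R$ is sufficiently small.*

The condition $\mathbf x^0\in\Omega$ alone is not enough, even when $\Omega$ is a Euclidean ball about the global minimiser.

**Proposition 3.** *For $n=3$ there is a Bregman-smooth polynomial $f$ with finitely many local minimisers, a regular global minimiser $\mathbf x^\star\in\Delta^\circ$, and a $(\gamma,\kappa)$-smooth neighbourhood*
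$$\Omega=\{\mathbf y\in\Delta^\circ:\|\mathbf y-\mathbf x^\star\|_2^2<3/2\}$$
*with the following property. For every $\eta>0$, some $\mathbf x^0\in\Omega$ has $f(\mathbf x^T)-f(\mathbf x^\star)>1/4$ for all large $T$.*

### 3.2 The Market under a Constant Policy

Let $G_j$ be an antiderivative of $\log\zeta_j$ on $(0,1]$. In [11] it is the integral from $0$, and any other choice shifts the potential by a constant. Put $h(\mathbf s)=\sum_js_j\log s_j$ and

$$\Phi_0(\mathbf s)=(1-r)h(\mathbf s)-\sum_js_j\log v_j-r\sum_jG_j(s_j).$$

In statements about the market, $\eta=\frac1{1-r}$ for ER and $\eta=1$ for PR.

**Theorem 4** ([11, Theorem 16])**.** *Under the constant policy, for both ER and PR, the sequence $\mathbf s^t$ is mirror descent on $\Phi_0$ with learning rate $\eta$.*

The learning rate is already present in the users' update. PR multiplies popularity by the factor $\mathbf q^{t+1}\mathbf s^t/\boldsymbol\phi^t$ and renormalises. ER uses the same factor raised to the power $\frac1{1-r}$.

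### 3.3 Convergence of the Market

**Theorem 5** (Local convergence)**.** *Under the constant policy, suppose that $\mathbf s^\star\in\Delta^\circ$ is the unique minimiser of $\Phi_0$ on a KL ball $B_R$ about $\mathbf s^\star$, and that $\Phi_0$ satisfies (6) on this ball. Then for both ER and PR, every $\mathbf s^0\in B_R$ and every $T\ge1$,*

$$0\le\Phi_0(\mathbf s^T)-\Phi_0(\mathbf s^\star)\le\frac{\mathrm{KL}(\mathbf s^\star,\mathbf s^0)}{\eta T}.$$

*Moreover, $\mathbf s^T\to\mathbf s^\star$.*

By Lemma 2(i), this gives the conclusions of [11, Theorem 21] on every KL ball inside a $(\gamma,\kappa)$-smooth neighbourhood, without the assumption $\eta\le2\gamma/\kappa^2$. That assumption is restrictive in a market, where $\eta\ge1$ is fixed by the model: since $\gamma\le\kappa$, it forces $\kappa\le2$. By Lemma 2(ii), *every* regular interior local minimiser attracts both ER and PR from a common ball.

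The obstruction of Proposition 3 also occurs in markets.

**Proposition 6.** *There is a market with three creators, $r=1/2$ and a constant policy in which a regular interior minimiser $\mathbf s^\star$ of $\Phi_0$ has a $(\gamma,\kappa)$-smooth neighbourhood $\Omega$ with $2\gamma/\kappa^2\ge\frac1{1-r}$, yet each of ER and PR has a start $\mathbf s^0\in\Omega$ with $\liminf_T\Phi_0(\mathbf s^T)>\Phi_0(\mathbf s^\star)$.*

### 3.4 Other Recommendation Strategies

For general $\boldsymbol\mu,\alpha,\beta$, the potential is

$$\Phi_{\rm mix}(\mathbf s)=(1-r-\beta)h(\mathbf s)-\sum_js_j\log\mu_j-(r+\alpha+\beta)\sum_jG_j(s_j).$$

Popularity ranking is the case $\alpha=0$, and quality ranking is the case $\beta=0$. One identity covers all the cases.

**Theorem 7.** *For both ER and PR,*

$$\mathbf s^{t+1}\propto\mathbf s^t\exp\big(-\eta\nabla\Phi_{\rm mix}(\mathbf s^t)\big)\left(\frac{\mathbf q^{t+1}}{\mathbf q^t}\right)^{\alpha(1-\eta)}.\tag{8}$$

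*Hence PR under any policy, and ER with $\alpha=0$, are mirror descent on $\Phi_{\rm mix}$. In these cases Theorem 5 holds with $\Phi_{\rm mix}$ in place of $\Phi_0$, provided that $\beta\ge0$ and $r+\alpha+\beta\ge0$.*

For ER with $\alpha\ne0$, the last factor in (8) carries the dependence on the previous epoch that [11] compares to momentum.

## 4 Conclusion

The local $O(1/T)$ rate of mirror descent needs only the inequality used in the convex case. A positive final gap keeps all earlier iterates in the initial KL ball, and a non-positive one satisfies the bound automatically. In attention markets, this yields local convergence at the learning rates that the model prescribes. Our results do not address boundary minimisers or the convergence of ER under quality-dependent ranking.

## References

1. W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness. arXiv:2211.08043.
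2. H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 2017.
3. B. Birnbaum, N. R. Devanur and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *ACM Conference on Electronic Commerce*, 127–136, 2011.
4. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 1993.
5. M. Hayashi. Trajectory-wise certification for vector-field mirror descent with deterministic finite differences. arXiv:2602.00634.
6. H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.
7. Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.
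8. N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
9. Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd and P. Glynn. On the convergence of mirror descent beyond stochastic convex programming. arXiv:1706.05681.
10. H. Zhu, Y. K. Cheung and L. Xie. Stability and efficiency of personalised cultural markets. *ACM Web Conference*, 2023.
11. H. Zhu, Y. K. Cheung and L. Xie. Dynamics in two-sided attention markets: Objective, optimization, and control. arXiv:2509.01970.

## A Proofs for Section 3.1

### A.1 Proof of Theorem 1(a)

We first derive the standard one-step inequality. Let $\mathbf y,\mathbf z\in\Delta^\circ$ and $\mathbf y^+=M(\mathbf y)$. By (4), the vector $\log(\mathbf y^+/\mathbf y)$ equals $-\eta\nabla f(\mathbf y)$ plus a multiple of the all-ones vector. Hence

$$\begin{aligned}\mathrm{KL}(\mathbf z,\mathbf y)-\mathrm{KL}(\mathbf z,\mathbf y^+)&=\langle\mathbf z,\log(\mathbf y^+/\mathbf y)\rangle\\&=\mathrm{KL}(\mathbf y^+,\mathbf y)+\eta\langle\nabla f(\mathbf y),\mathbf y^+-\mathbf z\rangle\\&\ge\eta\big(f(\mathbf y^+)-f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf y-\mathbf z\rangle\big),\end{aligned}$$

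where the last line uses (5) and $\eta L\le1$. Taking $\mathbf z=\mathbf y$ shows that $f(\mathbf y^+)\le f(\mathbf y)$ for every $\mathbf y\in\Delta^\circ$. Write $D(\mathbf y)=\mathrm{KL}(\mathbf x^\star,\mathbf y)$. Taking $\mathbf z=\mathbf x^\star$ and using (6) gives

$$D(\mathbf y^+)\le D(\mathbf y)-\eta\big(f(\mathbf y^+)-f(\mathbf x^\star)\big)\qquad\text{for }\mathbf y\in B_R.\tag{9}$$

Now fix $T$ and let $\delta=f(\mathbf x^T)-f(\mathbf x^\star)$. If $\delta\le0$, then (1) is immediate. If $\delta>0$, we claim that

$$D(\mathbf x^t)\le D(\mathbf x^0)-t\eta\delta\qquad\text{for }0\le t\le T.$$

This holds for $t=0$. If it holds for some $t<T$, then $\mathbf x^t\in B_R$, so (9) applies. Since $f(\mathbf x^{t+1})\ge f(\mathbf x^T)$, we get $D(\mathbf x^{t+1})\le D(\mathbf x^t)-\eta\delta$, which proves the claim. Finally, $D(\mathbf x^T)\ge0$ gives $T\eta\delta\le D(\mathbf x^0)$, which is (1). ∎

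### A.2 Proof of Theorem 1(b)

By (9) and the fact that $f\ge f(\mathbf x^\star)$ on $B_R$,

$$\{\mathbf y\in B_R:D(M(\mathbf y))<R\}=\{\mathbf y\in B_R:D(M(\mathbf y))\le D(\mathbf y)\}.$$

As $M$ is continuous, this set is both open and closed in $B_R$. It contains $\mathbf x^\star$: the gradient at an interior minimiser has equal entries, so $M(\mathbf x^\star)=\mathbf x^\star$. Since $B_R$ is connected, the set is all of $B_R$.

Thus $D(\mathbf x^t)$ is non-increasing, and the iterates stay in $\{D\le D(\mathbf x^0)\}\subseteq B_R$. This set is compact because $D\to\infty$ at the boundary of $\Delta$. By (1), every limit point of the iterates has value at most $f(\mathbf x^\star)$, so it equals $\mathbf x^\star$. ∎

### A.3 Proof of Lemma 2

Let $\mathbf y\in B_R$ and $\mathbf d=\mathbf y-\mathbf x^\star\ne\mathbf 0$.

(i) Inequality (6) holds by definition. By the mean value theorem, the convexity of $B_R$ and (7), there is $\lambda\in(0,1)$ with

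$$f(\mathbf y)-f(\mathbf x^\star)=\langle\nabla f(\mathbf x^\star+\lambda\mathbf d),\mathbf d\rangle\ge\gamma\lambda\|\mathbf d\|_2^2>0.$$

(ii) Let $H$ be the positive definite Hessian form at $\mathbf x^\star$. Then

$$f(\mathbf y)-f(\mathbf x^\star)=\tfrac12H(\mathbf d,\mathbf d)+o(\|\mathbf d\|_2^2),\qquad\langle\nabla f(\mathbf y),\mathbf d\rangle=H(\mathbf d,\mathbf d)+o(\|\mathbf d\|_2^2).$$

For small $\mathbf d$, the first quantity is positive and less than the second. ∎

### A.4 Proof of Proposition 3

Take $\mathbf x^\star=(0.01,0.01,0.98)$. Write $u=y_1-0.01$ and $w=y_2-0.01$, so that $\|\mathbf y-\mathbf x^\star\|_2^2=u^2+w^2+(u+w)^2$. Define

$$f(\mathbf y)=50u^2+w^2-w^{40}.$$

Then $\nabla f=(100u,\ 2w-40w^{39},\ 0)$ and $\nabla^2f=\mathrm{diag}(100,\ 2-1560w^{38},\ 0)$.

*Global hypotheses.* Since $|w|<1$ on $\Delta$, the point $\mathbf x^\star$ is the unique global minimiser, with value $0$. It is regular. There are finitely many interior critical points, and $f$ is a non-constant polynomial on each edge, so there are finitely many local minimisers. The bound $\nabla^2f\preceq100I$ and Pinsker's inequality give (5) with $L=100$.

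*The neighbourhood.* On $\Omega$ we have $-0.01<w<0.9$, because $w\ge0.9$ would give $w^2+(u+w)^2\ge0.9^2+0.89^2>3/2$. Hence $39w^{38}\le39\cdot0.9^{38}<1$, and

$$\langle\nabla f(\mathbf y),\mathbf y-\mathbf x^\star\rangle-f(\mathbf y)=50u^2+w^2(1-39w^{38})\ge0,$$

$$f(\mathbf y)\ge\tfrac34(u^2+w^2)\ge\tfrac14\|\mathbf y-\mathbf x^\star\|_2^2.$$

This proves (6) and the first inequality of (7) with $\gamma=1/4$. The second follows by Cauchy–Schwarz, as $\nabla f(\mathbf x^\star)=\mathbf 0$. On the convex set $\Omega$ the diagonal entries of $\nabla^2f$ lie in $[-38,100]$, so we may take $\kappa=100$.

*A trapping region.* Fix $\eta>0$. Formula (4) defines $M$ continuously on all of $\Delta$. On $A=\{\mathbf y\in\Delta:y_2>0.96\}$ we have

$$\nabla_2f\le2-40\cdot0.95^{39}<-3,\qquad\nabla_1f\ge-1,\qquad\nabla_3f=0.$$

The second entry is the smallest, so $M$ does not decrease $y_2$, and $M(A)\subseteq A$. Also $f\ge0.95^2(1-0.99^{38})>1/4$ on $A$.

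*Reaching the region.* The edge $y_3=0$ is invariant under $M$. At its points outside $A$ we have $\nabla_1f\ge3$ and $\nabla_2f\le2$, so each step multiplies $y_2/y_1$ by at least $e^\eta$. The orbit of $\mathbf p=(\frac12,\frac12,0)$ therefore enters $A$ after finitely many steps. Since $A$ is open in $\Delta$, so does the orbit of every point close enough to $\mathbf p$. Some of these points lie in $\Omega$, because $\|\mathbf p-\mathbf x^\star\|_2^2=1.4406<3/2$. ∎

## B Proofs for Section 3.2

### B.1 Proof of Theorem 4

By (2), $\mathbf s^t/\boldsymbol\phi^t\propto\mathbf v^{t+1}(\boldsymbol\phi^t)^{r-1}$. So under any policy, both rules in (3) read

$$\frac{\boldsymbol\phi^{t+1}}{\boldsymbol\phi^t}\propto\left(\frac{\mathbf q^{t+1}\mathbf s^t}{\boldsymbol\phi^t}\right)^{\eta}.\tag{10}$$

Under the constant policy, $(\boldsymbol\phi^t)^r\propto\mathbf s^t/\mathbf v$ for all $t$. Raising (10) to the power $r$ therefore gives

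$$\frac{\mathbf s^{t+1}}{\mathbf s^t}\propto\big(\mathbf v\,\boldsymbol\zeta(\mathbf s^t)^r(\mathbf s^t)^{r-1}\big)^\eta\propto\exp\big(-\eta\nabla\Phi_0(\mathbf s^t)\big),$$

since $\nabla_j\Phi_0(\mathbf s)=(1-r)(1+\log s_j)-\log v_j-r\log\zeta_j(s_j)$. This is (4). ∎

## C Proofs for Section 3.3

### C.1 Proof of Theorem 5

Each $G_j$ is convex, because $\zeta_j$ is increasing. So $\Phi_0-(1-r)h$ is concave and lies below its tangent planes. On $\Delta^\circ$ we have

$$h(\mathbf x)-h(\mathbf y)-\langle\nabla h(\mathbf y),\mathbf x-\mathbf y\rangle=\mathrm{KL}(\mathbf x,\mathbf y),$$

so the tangent inequality is exactly (5) for $\Phi_0$ with $L=1-r$. Both learning rates are at most $1/L$, and $\nabla\Phi_0$ is continuous. Theorems 4 and 1 now give the upper bound and the convergence. They also give $\mathbf s^T\in B_R$, and hence the lower bound. ∎

### C.2 Proof of Proposition 6

Take $f$, $\Omega$ and $\mathbf s^\star=\mathbf x^\star$ from Appendix A.4. Each $\nabla_jf$ is a function $g_j$ of $y_j$ alone, with $g_j\ge-40$ and $g_j'\le100$ on $[0,1]$. Let $\varepsilon=10^{-5}$, let $\mathbf v$ be uniform, and set

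$$\zeta_j(z)=\tfrac z2\exp(-2\varepsilon g_j(z)).$$

Then $\zeta_j(0)=0$, $\zeta_j(1)<1$, and $(\log\zeta_j)'\ge1-200\varepsilon>0$ on $(0,1]$. Define $c_j'$ as the inverse of $\zeta_j$ on $[0,\zeta_j(1)]$, continued with slope $1$ on the rest of $[0,1]$. With $c_j(0)=0$, these are admissible costs.

For $r=1/2$, the gradient $\nabla\Phi_0$ equals $\varepsilon\nabla f$ plus a fixed multiple of the all-ones vector. Thus $\Phi_0-\varepsilon f$ is constant on $\Delta^\circ$, and $\Omega$ is $(\varepsilon/4,100\varepsilon)$-smooth for $\Phi_0$. These parameters give $2\gamma/\kappa^2=5\ge\frac1{1-r}$. By Theorem 4, ER and PR are mirror descent on $f$ with learning rates $2\varepsilon$ and $\varepsilon$ respectively. Proposition 3 supplies the required starts. ∎

## D Proofs for Section 3.4

### D.1 Proof of Theorem 7

Put $\rho=r+\beta$, so that $\mathbf s^t\propto\boldsymbol\mu(\mathbf q^t)^\alpha(\boldsymbol\phi^t)^\rho$. Raise (10) to the power $\rho$ and eliminate $\boldsymbol\phi^t$ and $\boldsymbol\phi^{t+1}$ to get

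$$\frac{\mathbf s^{t+1}}{\mathbf s^t}\propto\left(\frac{\mathbf q^{t+1}}{\mathbf q^t}\right)^{\alpha}\Big(\boldsymbol\mu\,(\mathbf q^t)^\alpha(\mathbf q^{t+1})^\rho(\mathbf s^t)^{\rho-1}\Big)^{\eta}.$$

This is (8), because $\exp(-\nabla\Phi_{\rm mix}(\mathbf s^t))\propto\boldsymbol\mu\,(\mathbf q^{t+1})^{\rho+\alpha}(\mathbf s^t)^{\rho-1}$. The last factor in (8) equals one when $\eta=1$ or $\alpha=0$. If $\beta\ge0$ and $r+\alpha+\beta\ge0$, then $\Phi_{\rm mix}-(1-r)h$ is concave, and the proof in Appendix C.1 applies with (8) in place of Theorem 4. ∎
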